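\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ball}{\mathbb{D}}
\newcommand{\Ham}{\mathcal{H}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\diag}{diag}

\title{Globally Non-Degenerate Generalized Manifold Galerkin Reduction for Port-Hamiltonian Systems:\\ Existence and Bounds on the Reduced Order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Generalized manifold Galerkin (GMG) reduction preserves the structure of a port-Hamiltonian (pH) system if the trial manifold contains the port directions and a reduced structure matrix is invertible at each of its points. Existing results give invertibility generically at a single point. We study how many coordinates must be added to a nonlinear trial manifold to obtain it everywhere. The system has order $N$ and constant matrices $J,R,B$ with $J-R$ invertible, and the manifold has dimension $r\le N/8$. Suppose that $B^\top(J-R)^{-1}B$ is invertible and that $\delta=r+1-\rank[R,B]$ is positive, and let $k$ be the number of dissipation channels that are independent of the ports. If $k\ge3$, then $\delta$ additional coordinates suffice for a generic manifold. If $k\ge\delta+2$, the minimal number for a generic manifold equals the number of continuous columns needed to border the reduced matrix to full rank. Conversely, for $k\ge1$ an open set of quadratic manifolds needs at least $\delta/2$ additional coordinates, and for each $\delta$ there are infinitely many $r$ for which such a set needs $\delta$. For $k\le2$, doubling the nonlinear coordinates suffices generically, and in the worst case at most two coordinates can be saved. We also give upper bounds for singular $B^\top(J-R)^{-1}B$.
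\end{abstract}

\section{Introduction}

A port-Hamiltonian (pH) model describes a physical system by its stored energy, by the way this energy is routed and dissipated, and by the ports through which it is supplied \cite{vdSJ}. Passivity can be read off from such a model, and it should survive model order reduction. For linear trial spaces this is achieved, for example, in \cite{GPBS,CBG}. Wave phenomena call for nonlinear trial manifolds, because their Kolmogorov widths can decay slowly \cite{GU}. Separable nonlinear ansatzes for pH systems are treated in \cite{Schulze}. Glas and Mu \cite{GM} showed that the generalized manifold Galerkin (GMG) reduction of \cite{BGHU} gives a pH reduced-order model (ROM) for every approximation map $\Phi$ with two properties. The tangent spaces must contain the port directions, and $D\Phi^\top(J-R)^{-1}D\Phi$ must be invertible at every point. We call such maps \emph{admissible}.

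The first property can be built into the ansatz, so we review what is known about the second. Under assumptions on $R$ and $B$, it holds for almost every constant Jacobian \cite[Theorems 4.2 and 4.3]{GM}, which extends a result of \cite{GT}. For a nonlinear map it remains a hypothesis, both in \cite{GM} and in the subsequent work \cite{GHMM}. For Hamiltonian systems without dissipation and ports, it is encouraged by a penalty \cite{BGH} or enforced through the form of the map \cite{PM,Sharma,BK}. The approximation theorem of \cite{Feng} concerns maps that are already symplectic embeddings. Gotay's theorem \cite{Gotay} thickens a manifold with a degenerate closed two-form to a symplectic one, but requires constant rank. To our knowledge, it has been open at which reduced order a manifold that was fitted to data without constraints can be replaced by an admissible one.

We show that a small perturbation is not enough in general. Coordinates have to be added, and their number is governed by the rank of the dissipation. The following results hold for constant system matrices, invertible $J-R$, and trial manifolds of dimension $r\le N/8$, where $N$ is the full order. In this summary we also assume that $B^\top(J-R)^{-1}B$ is invertible and that $r\ge\rank[R,B]$.
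\begin{enumerate}
\item[(i)] If at least three dissipation channels are independent of the ports, a generic trial manifold is contained in an admissible one of dimension
\[
2r+1-\rank[R,B].
\]
If the number of these channels exceeds about half the number of nonlinear coordinates, we characterize the minimal dimension for each generic manifold (Theorem~\ref{thm:upper}).
\item[(ii)] Under a divisibility condition on the dimension, the bound in (i) is attained on an open set of quadratic manifolds. Without that condition, at least half of the additional coordinates are needed on such a set. With at most two channels, the number of nonlinear coordinates must essentially be doubled in the worst case (Theorem~\ref{thm:lower}).
\item[(iii)] On a finite time interval, the resulting pH ROM reproduces the trajectories in the trial manifold exactly. For nearby trajectories, its error is bounded by a map-dependent constant times the approximation error (Proposition~\ref{prop:error}).
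\end{enumerate}

Section~\ref{sec:prelim} fixes the setting and two tools, and Section~\ref{sec:main} states the main theorems. Admissible maps are constructed in Section~\ref{sec:constr}. Section~\ref{sec:obstr} proves the lower bounds and discusses mass-spring-damper systems, and Section~\ref{sec:concl} lists what remains open. The homotopy computation behind the construction is given in Appendix~\ref{app}.

\section{Preliminaries}\label{sec:prelim}

Throughout, smooth means $C^\infty$ and $\Ball$ is the closed unit ball of $\R^d$. The dimension of a subset of $\R^d$ is its covering dimension, and a negative upper bound means that the set is empty. A $(-1)$-connected space is a non-empty space. We use without comment that vector bundles over $\R^d$ and $\Ball$ are trivial.

\subsection{Port-Hamiltonian systems and GMG reduction}

The full-order model is
\begin{equation}\label{eq:fom}
\dot{\bm x}=(J-R)\nabla\Ham(\bm x)+B\bm u,\qquad \bm y=B^\top\nabla\Ham(\bm x),
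\end{equation}
with $\Ham\in C^2(\R^N)$ and constant matrices $J=-J^\top$, $R=R^\top\succeq0$ and $B\in\R^{N\times m}$ of rank $m\ge0$. As in \cite{GM}, we assume that $G:=(J-R)^{-1}$ exists. A map $\Phi\in C^1(\R^n,\R^N)$ is \emph{admissible of order $n$} if
\[
\spn B\subseteq\spn D\Phi(\xi)\quad\text{and}\quad\det\big(D\Phi(\xi)^\top G\,D\Phi(\xi)\big)\ne0\qquad\text{for all }\xi\in\R^n .
\]
In this case the GMG ROM
\begin{equation}\label{eq:rom}
D\Phi^\top G\,D\Phi\;\dot\xi=D\Phi^\top\big(\nabla\Ham(\Phi)+GB\bm u\big),\qquad\check{\bm y}=B^\top\nabla\Ham(\Phi)
\end{equation}
is a pH system with Hamiltonian $\Ham\circ\Phi$ \cite[Theorem 3.1]{GM}. Admissibility does not depend on $\Ham$.

\subsection{Dissipative pairs}

Fix $k\ge0$. An \emph{$n$-pair} is a pair $(g,b)\in\R^{n\times n}\times\R^{k\times n}$ with $g+g^\top=2b^\top b$. It is determined by $b$ and by the skew-symmetric matrix $\omega=g-b^\top b$, both of which are arbitrary. The pair is \emph{regular} if $g$ is invertible. Since $a^\top ga=|ba|^2$,
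\begin{equation}\label{eq:ker}
\ker g=\ker g^\top=\ker\omega\cap\ker b .
\end{equation}
In particular, a matrix with semi-definite symmetric part has the same kernel as its transpose. For any matrix $Q$ with $n$ rows, the \emph{restriction} $(Q^\top gQ,bQ)$ is again a pair. An \emph{extension by $s$} of $(g,b)$ is a pair
\begin{equation}\label{eq:ext}
\hat g=\begin{bmatrix}g&C\\2E^\top b-C^\top&h\end{bmatrix},\qquad\hat b=[b,E],
\end{equation}
where $C\in\R^{n\times s}$ and the $s$-pair $(h,E)$ are arbitrary. We need two special extensions.
\begin{itemize}
\item The \emph{doubling} has $s=n$, $C=I$, $h=0$ and $E=0$. It is always regular. This is the algebra behind the cotangent lift \cite{PM,Sharma}.
\item For $k\ge1$ and a fixed unit vector $f_0\in\R^k$, the \emph{stabilization} has $s=1$, $C=0$, $h=1$ and $E=f_0$. It is regular if and only if $(g,b)$ is.
\end{itemize}
A \emph{border of width $s$} for a continuous square matrix function $g$ is a continuous matrix function $C$ with $s$ columns such that $[g,C]$ has full row rank everywhere. For pairs, this means that $C^\top$ is injective on $\ker g$. The block $C$ of a continuous regular extension is a border. Local borders are a standard tool in numerical bifurcation analysis \cite{Govaerts}.

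\subsection{Continuous selections}

For a continuous matrix function $g$ on $\R^d$, we write $\Delta_c=\{z:\dim\ker g(z)=c\}$.

\begin{lemma}\label{lem:select}
Let $\mathcal B$ be a Banach space and let $\mathcal O\subseteq\R^d\times\mathcal B$ be open. Suppose that for all $c\ge0$ and $z\in\Delta_c$ the fiber $\mathcal O_z$ is $(\dim\Delta_c-1)$-connected. Then $\mathcal O\to\R^d$ has a continuous section.
\end{lemma}

\begin{proof}
We use Michael's theorem \cite[Theorem 1.2]{Michael}. It concerns a lower semicontinuous set-valued map from a paracompact space of dimension at most $l+1$ to a complete metric space. If the values are closed, $l$-connected and equi-locally $l$-connected, then every continuous selection on a closed subset extends to the whole space. This applies to $z\mapsto\{z\}\times\mathcal O_z$ on each $\Delta_c$, because $\mathcal O$ is completely metrizable and is locally a product of an open set and a convex ball.

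The sets $F_c=\bigcup_{c'\ge c}\Delta_{c'}$ are closed, and empty for large $c$. Suppose that a section over $F_{c+1}$ is given. Dugundji's extension theorem extends it to a continuous map $\R^d\to\mathcal B$, which is still a section on a closed neighborhood $W$ of $F_{c+1}$. Michael's theorem extends it from $W\cap\Delta_c$ to $\Delta_c$. This gives a continuous section over $F_c$, and the claim follows by descending induction.
\end{proof}

\section{Reduced order of admissible approximation maps}\label{sec:main}

Following \cite{GM}, we consider trial maps
\begin{equation}\label{eq:ansatz}
\varphi(v,z)=Bv+\psi(z),\qquad v\in\R^m,\quad z\in\R^d,\quad d\ge1,\quad r=m+d,
\end{equation}
with smooth $\psi$. We attach two numbers to $\varphi$.
\begin{itemize}
\item $s(\varphi)$ is the least $s\ge0$ such that $\varphi=\Phi\circ\iota$ for an admissible $\Phi$ of order $r+s$ and a $C^1$ map $\iota$. It is infinite if there is no such $s$.
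\item $\gamma(\varphi)$ is the least width of a border for the matrix function $z\mapsto D\varphi^\top G\,D\varphi$.
\end{itemize}
The first is the number of coordinates that GMG reduction forces us to add. The second involves no pH constraint and depends only on the kernels of the reduced matrix. Both vanish exactly if $\varphi$ is admissible. The system enters through
\[
k=\rank[R,B]-m,\qquad\nu=\dim\ker(B^\top GB)\le m .
\]
Thus $k$ counts the dissipation channels that are independent of the ports. We put
\[
\delta=d+1-k=r+1-\rank[R,B],\qquad\sigma=\max\{\delta,\nu\}.
\]

\begin{theorem}\label{thm:upper}
Let $N\ge8r$ and let $\psi_0\colon\R^d\to\R^N$ be smooth. For almost every $L\in\R^{N\times d}$, the map \eqref{eq:ansatz} with $\psi(z)=\psi_0(z)+Lz$ has the following properties.
\begin{enumerate}
\item[(i)] If $3\le k\le d$, then
\[
\gamma(\varphi)\le s(\varphi)\le\max\{\gamma(\varphi),\,\sigma-k+3\}\le\sigma .
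\]
If in addition $k\ge\sigma+2$, then $s(\varphi)=\gamma(\varphi)$.
\item[(ii)] If $k>d$, then $s(\varphi)\le\nu$.
\item[(iii)] For every $k$, we have $s(\varphi)\le d+\nu$.
\end{enumerate}
The admissible maps that give these bounds are smooth and of the form $\Phi(v,z,w)=Bv+\Psi(z,w)$ with $\Psi(z,0)=\psi(z)$.
\end{theorem}

Part (i) is the main statement. Parts (ii) and (iii) are more elementary and are included to cover all $k$. Some genericity is necessary, since $s(\varphi)$ is at least the dimension of the kernel of the reduced matrix at any point where $\varphi$ is an immersion. The next theorem shows that genericity does not remove the need for additional coordinates.

\begin{theorem}\label{thm:lower}
Let $N\ge8r$ and $\nu=0$. Consider one of the following cases.
\begin{enumerate}
\item[(a)] $1\le k\le d$ and $\ell=\lceil\delta/2\rceil$.
\item[(b)] $1\le k\le d$, the number $2^\delta$ divides $d+1$, and $\ell=\delta$.
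\item[(c)] $k\le2$, $d\ge3$ and $\ell=d-2$.
\end{enumerate}
Then there are $\varepsilon>0$ and a smooth $\psi\colon\R^d\to\R^N$, quadratic in cases (a) and (b), with the following property. If $\Phi$ is admissible of order $n$ and $\iota\in C^1(\Ball,\R^n)$ satisfies
\[
\max_{\Ball}\|D(\Phi\circ\iota)-D\psi\|\le\varepsilon,
\]
then $n\ge r+\ell$. In particular, $s(\tilde\varphi)\ge\ell$ for every $\tilde\varphi(v,z)=Bv+\tilde\psi(z)$ with $\tilde\psi$ sufficiently $C^1$-close to $\psi$ on $\Ball$.
\end{theorem}

For example, let $\nu=0$, $d=7$ and $k=5$. Then three additional coordinates suffice for a generic map, and an open set of quadratic maps needs all three.

\begin{remark}
Theorem~\ref{thm:lower} also limits uniform approximation. On $\Ball$ we have the interpolation inequality $\|Df\|_\infty\le c_d\big(\|f\|_\infty+\|f\|_\infty^{1/2}\|D^2f\|_\infty^{1/2}\big)$. Hence, if $n<r+\ell$ and $\|D^2(\Phi\circ\iota)\|_\infty\le\kappa$ with $\kappa\ge1$, then $\|\Phi\circ\iota-\psi\|_\infty\ge c/\kappa$, where $c>0$ does not depend on $\Phi$ and $\iota$.
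\end{remark}

\section{Construction of admissible maps and corresponding ROMs}\label{sec:constr}

We translate the problem into the language of pairs, solve it there, and realize the solution in $\R^N$. From now on $N\ge8r$.

\subsection{Elimination of the ports and generic maps}

Choose an orthonormal basis $P=[P_0,P_1]$ of $\ker B^\top$ such that $P^\top(J-R)P=\diag(0,F)$ with $F\in\R^{N_1\times N_1}$ invertible. This is possible by \eqref{eq:ker}, and $RP_0=0$. The symmetric part of $M:=-F^{-1}$ is $F^{-\top}P_1^\top RP_1F^{-1}$. Its rank is $\rank(P^\top RP)=k$. Therefore
\[
M=K+\beta^\top\beta,\qquad K=-K^\top,\qquad\beta\in\R^{k\times N_1},\qquad\rank\beta=k,\qquad\rank K\ge N_1-k .
\]
For a matrix $U$ with $N$ rows, we put $U_0=P_0^\top U$ and $U_1=P_1^\top U$ and define the pair
\begin{equation}\label{eq:pair}
g(U)=\begin{bmatrix}0&U_0\\-U_0^\top&U_1^\top MU_1\end{bmatrix},\qquad b(U)=[0,\beta U_1].
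\end{equation}

\begin{lemma}\label{lem:ports}
Let $V=[B,U]$. The kernels of $V^\top GV$ and $g(U)$ are isomorphic. The isomorphism and its inverse are restrictions of linear maps that depend continuously on $U$.
\end{lemma}

\begin{proof}
A vector $(v,a)$ lies in $\ker V^\top GV$ if and only if $e=G(Bv+Ua)$ has the form $P_0e_0+P_1e_1$ with $U_0^\top e_0+U_1^\top e_1=0$. For $e=P_0e_0+P_1e_1$, the vector $(J-R)e-Ua$ lies in $\spn B$ if and only if $U_0a=0$ and $e_1=-MU_1a$. Hence $(v,a)\mapsto(P_0^\top G(Bv+Ua),a)$ maps $\ker V^\top GV$ bijectively onto $\ker g(U)$. The inverse is given by $v=B^\dagger\big((J-R)(P_0e_0-P_1MU_1a)-Ua\big)$.
\end{proof}

Taking $U$ without columns shows that $P_0$ has $\nu$ columns, so that
\[
N_1=N-m-\nu\ge6r+2d .
\]
The lemma also shows that $\gamma(\varphi)$ is the least width of a border for $g(D\psi)$.

\begin{lemma}\label{lem:necessary}
Let $\Phi$ be admissible of order $n$, let $\iota$ be a $C^1$ map from $\R^d$ or $\Ball$ to $\R^n$, and let $U=D(\Phi\circ\iota)$. If $U_1$ is injective everywhere, then $(g(U),b(U))$ has a continuous regular extension by $n-r$.
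\end{lemma}

\begin{proof}
The matrix $[B,U]$ has rank $r$ and its columns lie in $\spn D\Phi(\iota)$. Complete it continuously to a basis $[B,U,Y]$ of this space. By Lemma~\ref{lem:ports}, the pair of $[U,Y]$ is regular.
\end{proof}

\begin{lemma}\label{lem:generic}
For almost every $L$, the matrix function $U=D\psi_0+L$ has the following properties.
\begin{enumerate}
\item[(G1)] $U_1$ is injective everywhere. If $k\le d$, then $y\mapsto(U_1^\top Ky,\beta y)$ is surjective everywhere.
\item[(G2)] The sets $\Delta_c$ of $g(U)$ satisfy $\dim\Delta_c\le\sigma-c$ for all $c\ge1$.
\item[(G3)] If $k>d$, then $U_1^\top MU_1$ is invertible everywhere.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\mathcal S\subseteq\R^{N\times d}$ be semialgebraic of codimension at least $l$. Apply parametric transversality to its strata. For almost every $L$, the set $\{z:U(z)\in\mathcal S\}$ is then a finite union of submanifolds of dimension at most $d-l$. It therefore suffices to count codimensions.

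For a subspace $\mathcal W\subseteq\R^{N_1}$, the matrices with $U_1a\in\mathcal W$ for some $a\ne0$ have codimension at least $N_1-\dim\mathcal W-d+1$. This exceeds $d$ if $\dim\mathcal W\le d$. The choice $\mathcal W=\{0\}$ gives injectivity. If surjectivity fails, then $KU_1a\in\spn\beta^\top$ for some $a\ne0$, so that $U_1a\in M^{-1}\spn\beta^\top$. This space has dimension $k$, which proves (G1).

For (G2), we consider only matrices with injective $U_1$ and fix a direction $(e_0,a)\ne0$. If $a=0$, then $g(U)(e_0,a)=0$ means $U_0^\top e_0=0$. These are $d$ conditions, and such directions form a projective space of dimension $\nu-1$.

If $a\ne0$, then \eqref{eq:ker} first imposes the $\nu+k$ conditions $U_0a=0$ and $\beta U_1a=0$ on the vector $Ua$. They imply $KU_1a=MU_1a\ne0$. It further imposes $(Ua')^\top(P_1KU_1a-P_0e_0)=0$ for all $a'\perp a$, which are $d-1$ independent conditions on $U|_{a^\perp}$. These directions form a set of dimension $\nu+d-1$.

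The set of all matrices together with a kernel direction thus has dimension at most
\[
Nd+\max\{\nu-1-d,\,-k\}=Nd+\sigma-1-d .
\]
Its fiber over a matrix with a $c$-dimensional kernel has dimension $c-1$. Such matrices therefore have codimension at least $d-\sigma+c$, which gives (G2). The same count for the pair $(U_1^\top MU_1,\beta U_1)$ gives codimension $k$, and hence (G3).
\end{proof}

\subsection{Existence of regular extensions}

If $C$ is a border, then $\left[\begin{smallmatrix}g&C\\-C^\top&I\end{smallmatrix}\right]$ is invertible. This matrix uses $s$ new dissipation channels, which the system does not have. The task is to obtain invertibility with the $k$ given channels. We start from a large extension and remove one coordinate at a time.

Write an $n$-pair as an extension by one of an $(n-1)$-pair $(g',b')$, with $C=x\in\R^{n-1}$ and $E=f\in\R^k$. The last column of $g$ is then $(x,|f|^2)$. The coordinates $(\omega',b',x,f)$ identify the set of all $n$-pairs with a vector space $\mathcal P_n$. Let $X_n\subseteq\mathcal P_n$ be the open set of regular pairs, and define
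\[
q=(x,f)\colon X_n\to S_n:=\R^{n-1+k}\setminus\{0\},\qquad *=(0,f_0),\qquad A_n=q^{-1}(*).
\]
Stabilization is a homeomorphism from $X_{n-1}$ to $A_n$, and $X_0$ is a point.

\begin{proposition}\label{prop:homotopy}
Let $k\ge3$ and $n\ge1$. Then $X_n$ and $A_n$ are simply connected. The map
\[
q_*\colon\pi_i(X_n,A_n)\to\pi_i(S_n,*)
\]
is bijective for $i\le n+2k-5$ and surjective for $i=n+2k-4$. In particular, $\pi_i(X_n,A_n)=0$ for $i\le n+k-3$.
\end{proposition}

The proof is in Appendix~\ref{app}. The statement was suggested by Bott's comparison of complex structures with loops in the orthogonal group \cite{Bott}, but the proof does not use that result.

\begin{theorem}\label{thm:extension}
Let $k\ge3$ and $\sigma\ge d+1-k$. Let $(g,b)$ be a continuous family of $n$-pairs on $\R^d$ with $\dim\Delta_c\le\sigma-c$ for all $c\ge1$. Then every border $C$ of width $s\ge\sigma-k+3$ is the upper right block of a continuous regular extension by $s$.
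\end{theorem}

\begin{proof}
For $t\ge s$, let $C^{(t)}=[C,0]$ have $t$ columns. We show by descending induction on $t$ that there is a continuous regular extension with upper right block $C^{(t)}$.

\emph{Step 1: the case $t=s+n$.} Doubling followed by $s$ stabilizations gives a regular extension with first block row $[g,I_n,0]$. Since $C$ is a border, there are continuous $Z_1,Z_2$ with $gZ_1+CZ_2=I_n$. Restriction by the invertible matrix
\[
\begin{bmatrix}I_n&0&-Z_1\\0&C&I_n-CZ_2\\0&I_s&-Z_2\end{bmatrix}
\]
gives a regular extension with first block row $[g,C,0]$.

\emph{Step 2: the spaces of extensions.} Let $t\ge s$ and suppose that the claim holds for $t+1$. Let $\mathcal X_z\subseteq\mathcal P_{t+1}$ consist of the pairs $(h,E)$ for which \eqref{eq:ext} with block $C^{(t+1)}(z)$ is regular. By assumption there is a continuous section $\xi(z)\in\mathcal X_z$. The last column of $\hat g$ is $(0,x,|f|^2)$, so $q=(x,f)$ maps $\mathcal X_z$ into $S_{t+1}$. Put $\mathcal A_z=\{(h,E)\in\mathcal X_z:q=*\}$. On $\mathcal A_z$, the extension is the stabilization of a regular extension with block $C^{(t)}(z)$. It therefore suffices to find a continuous section of the sets $\mathcal A_z$.

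Fix $z\in\Delta_c$ and note that $c\le s\le t$. In a suitable orthonormal basis, $g=\diag(g_1,0_c)$ with $g_1$ invertible and $b=[b_1,0]$. Let $C_1,C_2$ be the corresponding block rows of $C^{(t+1)}$. Then $C_2$ has rank $c$. The Schur complement of $g_1$ in $\hat g$ is
\[
\begin{bmatrix}0&C_2\\-C_2^\top&\tilde h\end{bmatrix},\qquad\tilde h=h-(2E^\top b_1-C_1^\top)g_1^{-1}C_1 .
\]
Put $\tilde E=E-b_1g_1^{-1}C_1$. Then $(\tilde h,\tilde E)$ is the restriction of $(\hat g,\hat b)$ by $w\mapsto(-g_1^{-1}C_1w,0,w)$, so it is a pair. The map $(h,E)\mapsto(\tilde h,\tilde E)$ translates $E$ and shifts the skew part of $h$ by a function of $E$. It is thus a homeomorphism of $\mathcal P_{t+1}$. It preserves $q$, because the last column of $C_1$ vanishes.

The Schur complement is invertible if and only if the restriction of $(\tilde h,\tilde E)$ to $\ker C_2$ is regular. This space has dimension $t+1-c$ and contains the last basis vector. In an adapted orthonormal basis, the restriction simply omits some of the coordinates $(\omega',b',x,f)$. Hence $(\mathcal X_z,\mathcal A_z)$ is homotopy equivalent to $(X_{t+1-c},A_{t+1-c})$. For $c=0$, the equivalence preserves $q$.

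Put $l_0=t+2k-4$, and $l_c=t-c+k-2$ for $c\ge1$. We claim that
\begin{equation}\label{eq:conn}
q_*\colon\pi_i(\mathcal X_z,\mathcal A_z)\to\pi_i(S_{t+1},*)\ \text{ is bijective for $i\le l_c$ and surjective for $i=l_c+1$.}
\end{equation}
For $c=0$ this is Proposition~\ref{prop:homotopy}. For $c\ge1$, the source vanishes for $i\le l_c$ by the same proposition. The target vanishes for $i\le t+k-2$, and $l_c+1\le t+k-2$. This proves \eqref{eq:conn}. Moreover, $t\ge\sigma-k+3$ gives $l_0\ge d$, and $l_c\ge\sigma-c$ for $c\ge1$. Thus $l_c\ge\dim\Delta_c$ in all cases.

\emph{Step 3: removing one coordinate.} Since $\R^d$ is contractible, there are paths $\lambda_z$ in $S_{t+1}$ from $q(\xi(z))$ to $*$ that depend continuously on $z$. Let $\Pi_z$ be the space of paths in $\mathcal X_z$ from $\xi(z)$ to $\mathcal A_z$. Let $\Pi'_z$ be the space of paths in $S_{t+1}$ from $q(\xi(z))$ to $*$. Both are path connected, and their homotopy groups in degree $i-1$ are the groups in \eqref{eq:conn}.

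Let $\mathcal O_z$ be the set of all $(\alpha,\theta)$ such that $\alpha\in\Pi_z$ and $\theta$ is a path in $\Pi'_z$ from $q\circ\alpha$ to $\lambda_z$. This is the homotopy fiber of $\Pi_z\to\Pi'_z$ over $\lambda_z$. By \eqref{eq:conn} and the exact homotopy sequence, it is $(l_c-1)$-connected for $z\in\Delta_c$.

We regard $(\alpha,\theta)$ as an element of $C([0,1],\mathcal P_{t+1})\times C([0,1]^2,\R^{t+k})$. Because $q$ is linear, the boundary conditions on $(\alpha,\theta)$ are inhomogeneous linear equations. Their homogeneous part does not depend on $z$ and defines a closed subspace $\mathcal B$. For a particular solution that is continuous in $z$, start at $\xi(z)$, keep $(\omega',b')$ fixed, move $(x,f)$ along $\lambda_z$, and take $\theta$ constant. The remaining conditions say that $\alpha$ stays in $\mathcal X_z$ and that $\theta$ avoids $0$. They are open in $(z,\alpha,\theta)$.

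After subtracting the particular solution, the sets $\mathcal O_z$ are therefore the fibers of an open subset of $\R^d\times\mathcal B$. Lemma~\ref{lem:select} gives a continuous section $(\alpha_z,\theta_z)$, and $z\mapsto\alpha_z(1)\in\mathcal A_z$ is the section we need.
\end{proof}

\subsection{From extensions to approximation maps}

\begin{lemma}\label{lem:realize}
Let $k\le d$, $0\le l\le d$ and $s\le r$. Let $U_1\colon\R^d\to\R^{N_1\times l}$ be continuous, and suppose that $\Lambda y=(U_1^\top Ky,\beta y)$ is surjective everywhere. Let $C'$, $E$ and $\Omega=-\Omega^\top$ be continuous matrix functions of sizes $l\times s$, $k\times s$ and $s\times s$. Then there is a continuous $Y_1\colon\R^d\to\R^{N_1\times s}$ with
\[
U_1^\top KY_1=C',\qquad\beta Y_1=E,\qquad Y_1^\top KY_1=\Omega,
\]
such that $y\mapsto(Y_1^\top Ky,\beta y)$ is surjective everywhere.
\end{lemma}

\begin{proof}
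On the vector bundle $\ker\Lambda$, the skew form $K$ has rank at least $N_1-k-2(l+k)\ge6r-3d\ge d+2s$. Whenever a skew form on a bundle has rank greater than $d$ everywhere, the complement of its kernel is $(d-1)$-connected in each fiber. Lemma~\ref{lem:select} then gives a section $w$ outside the kernel, and there is a second section $w'$ with $w^\top Kw'=1$. Passing to the $K$-orthogonal complement of $w$ and $w'$ lowers the rank by two. After $s$ steps we have continuous matrices $W,W'$ with
\[
\Lambda W=\Lambda W'=0,\qquad W^\top KW=W'^\top KW'=0,\qquad W^\top KW'=I_s .
\]
Choose a continuous $Z$ with $\Lambda Z=(C',E)$. Subtracting combinations of the columns of $W$ and $W'$, we may assume $W^\top KZ=W'^\top KZ=0$. Then
\[
Y_1=Z+W+\tfrac12W'(\Omega-Z^\top KZ)
\]
satisfies the three equations. Surjectivity follows from $Y_1^\top KW'=I_s$, $\beta W'=0$ and $\rank\beta=k$.
\end{proof}

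\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Take $L$ as in Lemma~\ref{lem:generic} and put $U=D\psi$. Lemma~\ref{lem:necessary}, applied on the slice $v=0$, gives $\gamma(\varphi)\le s(\varphi)$. For $z\in\Delta_c$, consider the matrices $C$ of width $\sigma$ for which $C^\top$ is injective on $\ker g(U(z))$. For $c\ge1$, they form a space that is homotopy equivalent to the Stiefel manifold of $c$-frames in $\R^\sigma$, which is $(\sigma-c-1)$-connected. For $c=0$ the space is contractible. Hence (G2) and Lemma~\ref{lem:select} give $\gamma(\varphi)\le\sigma$.

Next we find a continuous $Y\colon\R^d\to\R^{N\times s}$ such that $g([U,Y])$ is invertible everywhere. If $k>d$, we take $s=\nu$ and $Y=P_0$. Then
\[
g([U,Y])=\begin{bmatrix}0&U_0&I\\-U_0^\top&U_1^\top MU_1&0\\-I&0&0\end{bmatrix}
\]
is invertible by (G3).

If $k\le d$, we start from a regular extension \eqref{eq:ext} of $(g(U),b(U))$. For (iii) it is the doubling, with $s=d+\nu$. For (i), we put $s=\max\{\gamma(\varphi),\sigma-k+3\}$, pad a minimal border with zero columns, and apply Theorem~\ref{thm:extension}. In both cases $s\le r$. Split $C$ into block rows $C_0,C_1$ as in \eqref{eq:pair}. By (G1), Lemma~\ref{lem:realize} applies with $C'=C_1-(\beta U_1)^\top E$ and $\Omega=h-E^\top E$. For $Y=P_0C_0+P_1Y_1$, the pair of $[U,Y]$ is the given extension.

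Invertibility is an open condition, so we may replace $Y$ by a smooth approximation. By Lemma~\ref{lem:ports} and continuity, there is a smooth $\rho\colon\R^d\to(0,\infty)$ with $\rho\|Y\|\le1$ such that the reduced matrix of $(v,z,w)\mapsto Bv+\psi(z)+Y(z)w$ is invertible for $|w|<\rho(z)$. A change of latent coordinates does not affect this. Hence
\begin{equation}\label{eq:Phi}
\Phi(v,z,w)=Bv+\psi(z)+\frac{\rho(z)}{\sqrt{1+|w|^2}}\,Y(z)w
\end{equation}
is admissible of order $r+s$.

Finally, let $k\ge\sigma+2$ in (i). Then $s(\varphi)\le\max\{\gamma(\varphi),1\}$. Since $\gamma(\varphi)=0$ implies $s(\varphi)=0$, the two numbers agree.
\end{proof}

\subsection{Accuracy and global solvability of the ROMs}

The next estimate shows that the approximation quality of $\varphi$ carries over to the ROM. The argument is the standard one for variational approximation on manifolds \cite{Lubich}; see also \cite{Feng}.

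\begin{proposition}\label{prop:error}
Let $\Phi$ be smooth and admissible with $\Phi(\cdot,0)=\varphi$. Let $\mathcal K\subset\R^r$ be compact and let $T,\bar u>0$. There are $c,\epsilon_0>0$, depending on these data and on the system, with the following property. Let $\bm x$ solve \eqref{eq:fom} on $[0,T]$ for a continuous input with $|\bm u|\le\bar u$. Let $\zeta\colon[0,T]\to\mathcal K$ be continuous with $\epsilon:=\max_t|\bm x-\varphi(\zeta)|\le\epsilon_0$. Then the solution of \eqref{eq:rom} with $\xi(0)=(\zeta(0),0)$ exists on $[0,T]$, and
\[
\max_t\big(|\bm x-\Phi(\xi)|+|\bm y-\check{\bm y}|\big)\le c\,\epsilon .
\]
\end{proposition}

\begin{proof}
Consider the equation $D\Phi(\eta)^\top G(\bm x-\Phi(\eta))=0$. The derivative of its left side with respect to $\eta$ is $-D\Phi^\top G\,D\Phi+O(|\bm x-\Phi(\eta)|)$. The implicit function theorem applies uniformly near $\mathcal K\times\{0\}$. It gives a locally unique solution $\eta(t)=(\zeta(t),0)+O(\epsilon)$, which is $C^1$ because $\bm x$ is $C^1$ and $\zeta$ is continuous. Differentiating in time shows that $\eta$ solves \eqref{eq:rom} up to a defect $O(\epsilon)$. The reduced vector field is Lipschitz near $\mathcal K\times\{0\}$, so Gronwall's inequality gives $\xi-\eta=O(\epsilon)$ on $[0,T]$.
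\end{proof}

The map \eqref{eq:Phi} parametrizes a tube, which other reduced trajectories might leave in finite time. This can be avoided if the range of $\varphi$ lies in a low-dimensional subspace, as it does in \cite{GM}.

\begin{proposition}\label{prop:proper}
In Theorem~\ref{thm:upper}, let $k\le d$ and let $\varphi$ be proper. Suppose that its range lies in a subspace of dimension $p$ with $N\ge8r+2p$. Then $\Phi$ can be chosen proper. If moreover $\Ham$ has compact sublevel sets and $|B^\top\nabla\Ham|\le c(1+|\Ham|)$, then \eqref{eq:rom} has a solution on $[0,\infty)$ for every initial value and every continuous input.
\end{proposition}

\begin{proof}
Consider the vectors $y\in\ker\beta$ with $y^\top KP_1^\top\psi\equiv0$. On this space $K$ has rank at least $N_1-3k-2p>0$, so it contains $y,y'$ with $y'^\top Ky=1$. Both lie in $\ker\Lambda$ at every point. We may therefore carry out the proof of Lemma~\ref{lem:realize} in their $K$-orthogonal complement, since the loss of two in rank is covered by the larger $N$.

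Now add $|w|^2P_1y$ to \eqref{eq:Phi}. This does not change the pair \eqref{eq:pair} of the Jacobian with respect to $(z,w)$, so the map stays admissible. We have $y'^\top KP_1^\top\Phi=|w|^2$. A bound on $\Phi$ thus bounds $w$, then $\varphi(v,z)$, and then $(v,z)$. For the last statement, the inequality $\frac{d}{dt}\Ham(\Phi(\xi))\le\check{\bm y}^\top\bm u$ and Gronwall's inequality bound the energy on finite intervals. By properness they also bound $\xi$.
\end{proof}

\section{Obstructions and examples}\label{sec:obstr}

In Sections~\ref{sec:quad} and~\ref{sec:two} we have $\nu=0$, so that the pair of $U$ is $(U_1^\top MU_1,\beta U_1)$. By Lemma~\ref{lem:necessary}, Theorem~\ref{thm:lower} follows once we find $\psi$ with two properties. First, $P_1^\top D\psi$ is injective on $\Ball$. Second, no continuous family of pairs that is close on $\Ball$ to the pair of $D\psi$ has a continuous regular extension by fewer than $\ell$ coordinates.

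\subsection{Quadratic approximation maps}\label{sec:quad}

Let $(g,b)$ be a smooth family of $d$-pairs on $\R^d$, and let $A=\ker g(0)$ have dimension $j+1$. We write $\dot\omega(z)$ and $\dot b(z)$ for the derivatives at $0$ in the direction $z$. For a unit vector $a\in A$, define
\[
T_a\colon\R^d\times A^\perp\to a^\perp\times\R^k,\qquad T_a(z,a')=\big(\dot\omega(z)a+\omega(0)a',\ \dot b(z)a+b(0)a'\big).
\]

\begin{lemma}\label{lem:BU}
Suppose that $T_a$ is surjective for every unit vector $a\in A$. If a continuous family of pairs $(\tilde g,\tilde b)$ is sufficiently close to $(g,b)$ on $\Ball$, then $\tilde g$ has no border of width $j$ on $\Ball$.
\end{lemma}

\begin{proof}
Suppose that $C$ is such a border. For a unit vector $a\in A$ and $w\in\R^{d+k}$, write $w=w'+\tau(a,0)$ with $w'\in a^\perp\times\R^k$, and put $(z,a')=T_a^\dagger w'$. This depends continuously on $(a,w)$. Replacing $(a,w)$ by $(-a,-w)$ fixes $z$ and $\tau$ and changes the sign of $a'$. Hence the maps
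\[
\Theta(a,w)=\big((I-aa^\top)\tilde\omega(z)(a+a')+\tau a,\ \tilde b(z)(a+a')\big),\qquad\chi(a,w)=C(z)^\top(a+a')
\]
are odd.

For the unperturbed family, $\Theta(a,w)=w+O(|w|^2)$ uniformly in $a$. We can thus fix $\rho>0$ such that $|w|\le\rho$ implies $z\in\Ball$ and $|\Theta(a,w)-w|<\rho$, for all sufficiently close families. The boundary of the product of the unit ball of $A$ and the ball $\{|w|\le\rho\}$ is a sphere of dimension $j+d+k$. On it we consider the continuous odd map
\[
(ta,w)\mapsto\big(t\,\Theta(a,w)+(1-t)w,\ t\,\chi(a,w)\big)\in\R^{d+k}\times\R^j,\qquad0\le t\le1 .
\]
By the Borsuk--Ulam theorem it has a zero. The first component does not vanish for $|w|=\rho$, so $t=1$, $\Theta=0$ and $\chi=0$ at this zero.

The vector $\tilde\omega(z)(a+a')$ is then a multiple of $a$. It is also orthogonal to $a+a'$, so it vanishes. By \eqref{eq:ker}, the nonzero vector $a+a'$ lies in $\ker\tilde g(z)\cap\ker C(z)^\top$, which is a contradiction.
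\end{proof}

The following constructions are related to the classical theory of nonsingular bilinear maps, and (b) adapts the Hurwitz--Radon construction \cite{Shapiro}. The additional constraint here is that the family must come from a Jacobian.

\begin{proof}[Proof of Theorem~\ref{thm:lower}(a) and (b)]
By Lemma~\ref{lem:realize} with $l=0$ and $s=d$, every $d$-pair has the form $(W^\top MW,\beta W)$ with $y\mapsto(W^\top Ky,\beta y)$ surjective. In particular $W$ is injective. Consider
\[
\psi(z)=P_1\big(Wz+\tfrac12Q(z,z)\big)
\]
with a symmetric bilinear map $Q$. By surjectivity, we may prescribe $\mu(y;z,x)=y^\top W^\top KQ(z,x)$ and $\eta(z,x)=\beta Q(z,x)$ freely, subject only to symmetry in $(z,x)$. The pair of $D\psi$ satisfies
\[
y^\top\dot\omega(z)x=\mu(y;z,x)-\mu(x;z,y),\qquad\dot b(z)x=\eta(z,x).
\]
Multiplying $Q$ by a small positive number makes $P_1^\top D\psi$ injective on $\Ball$ and does not affect the surjectivity of $T_a$. By Lemma~\ref{lem:BU}, it remains to make all $T_a$ surjective with $j=\ell-1$.

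(a) Here $j=\lfloor(d-k)/2\rfloor$. At $z=0$, we take a regular pair of size $d-j-1$, obtained by repeated stabilization, and pad it with zeros to size $d$. Then $\dim A=j+1$, and $T_a(\{0\}\times A^\perp)$ has codimension $j+k$ in $a^\perp\times\R^k$. If $T_a$ is not surjective, there is a unit vector $(y,f)\in a^\perp\times\R^k$ that is orthogonal to this subspace and satisfies
\begin{equation}\label{eq:bad}
\mu(y;z,a)-\mu(a;z,y)+f^\top\eta(z,a)=0\qquad\text{for all }z\in\R^d .
\end{equation}
The possible triples $(a,y,f)$ form a manifold of dimension $2j+k-1<d$. For each of them, \eqref{eq:bad} imposes $d$ independent linear conditions on $(\mu,\eta)$. Indeed, for a symmetric form $S$, the choice $\mu(\cdot\,;z,x)=\langle\cdot,y\rangle S(z,x)$ and $\eta=fS$ turns the left side into $S(z,a)$, which is an arbitrary linear form in $z$. Hence almost every $(\mu,\eta)$ makes all $T_a$ surjective.

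(b) Here $j=d-k$. We identify $\R^{d+1}$ with a direct sum of copies of the Clifford algebra with $j+1$ anticommuting generators of square $-1$, with the monomials as an orthonormal basis. Let $1$ be the unit of the first copy and $A$ the span of its generators, and identify $\R^d$ with $1^\perp$. Left multiplication by $a\in A$ is skew-symmetric and has square $-|a|^2$. For $a,a''\in A$ and $w\perp1$, anticommutation gives
\begin{equation}\label{eq:cliff}
\langle a''\cdot w,a\rangle=-\langle a\cdot w,a''\rangle .
\end{equation}
Also $a\cdot a''\perp A$, because $a\cdot a''$ has even degree.

Write $z=z_A+z_\perp$ according to $\R^d=A\oplus A^\perp$. Since $\dim A^\perp=k-1$, we may identify $\R^k$ with $A^\perp\times\R$. We choose
\begin{gather*}
\omega(0)=0,\qquad b(0)x=(x_\perp,0),\qquad\eta(z,x)=(0,\langle z,x\rangle),\\
\mu(y;z,x)=\langle x_A\cdot z_\perp+z_A\cdot x_\perp,\,y\rangle .
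\end{gather*}
Then $\ker g(0)=A$, and \eqref{eq:cliff} gives
\[
y^\top\dot\omega(z)a=\langle a\cdot z_\perp,y\rangle-\langle y_A\cdot z_\perp,a\rangle-\langle z_A\cdot y_\perp,a\rangle=\big\langle a\cdot(z_\perp-z_A),\ y_\perp+2y_A\big\rangle .
\]
Suppose that $T_a(z,a')=0$. The second component gives $a'=0$ and $z\perp a$. The first shows that $a\cdot(z_\perp-z_A)$ is a multiple of $1$, so that $z_\perp-z_A$ is a multiple of $a$. Hence $z=0$. Thus $T_a$ is injective between spaces of the same dimension $d+k-1$, and therefore surjective.
\end{proof}

\subsection{At most two dissipation channels}\label{sec:two}

Here we use Chern classes, in the way that characteristic classes are used in non-immersion theorems \cite{MS}. We also use the holonomic approximation theorem \cite[Theorem 3.1.1]{EM} in the following form. Let $Z\subset\R^d$ be a compact submanifold of positive codimension, and let $W\colon\R^d\to\R^{N_1\times d}$ be continuous. Then there are a diffeomorphism $\vartheta$ of $\R^d$, arbitrarily $C^0$-close to the identity, and a smooth map $\psi_1$ near $\vartheta(Z)$ whose Jacobian is arbitrarily close to $W$ there.

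\begin{proof}[Proof of Theorem~\ref{thm:lower}(c)]
Write $d=2p+1$ or $d=2p+2$, and let $Z=(S^2)^p$. Since $S^2\times\R^l$ embeds in $\R^{l+2}$ for $l\ge1$, the manifold $Z$ embeds as a hypersurface of $\R^{2p+1}\subseteq\R^d$. We place it in the interior of $\Ball$. Its normal bundle is trivial.

Let $\mathcal E=TZ$ if $d$ is odd, and let $\mathcal E$ be the sum of $TZ$ and the normal plane bundle if $d$ is even. The area forms of the factors, together with a constant area form on the normal plane, make $\mathcal E\subseteq Z\times\R^d$ a symplectic vector bundle. With generators $x_i\in H^2(Z;\mathbb Z)$ from the factors,
\[
c(\mathcal E)=\prod_{i=1}^p(1+2x_i),\qquad\rank_\R\mathcal E+2p=2d-2 .
\]
Extend the form to a continuous skew-symmetric matrix function $\Omega$ on $\R^d$. Lemma~\ref{lem:realize} gives a continuous $W$ with $W^\top KW=\Omega$. Take $\vartheta$ and $\psi_1$ as above, extend $\psi_1$ to $\R^d$ by a cutoff, and put $\psi=P_1\psi_1$. By (G1), adding a small linear map makes $P_1^\top D\psi$ injective.

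Let $(\tilde g,\tilde b)$ be close to the pair of $D\psi$ on $\Ball$. For $z\in Z$, the matrix $\tilde\omega(\vartheta(z))$ is close to $\Omega(z)$. It therefore defines a symplectic form on $\mathcal E$ with the same Chern classes.

Suppose that $(\hat g,\hat b)$ is a continuous regular extension by $s$ on $\Ball$. If $k=0$, then $\hat\omega$ is invertible and makes $\mathcal F=\Ball\times\R^{d+s}$ a symplectic bundle. If $k\in\{1,2\}$, we stabilize once if necessary so that the size of the pair is odd. Then $\ker\hat\omega$ has odd dimension. This dimension is at most two, because $\hat b$ is injective on $\ker\hat\omega$. So $\ker\hat\omega$ is a line bundle, and we let $\mathcal F$ be the quotient by it.

In both cases $\mathcal F$ is a symplectic bundle of rank at most $d+s$ over $\Ball$, and is thus trivial. The natural map from $\mathcal E$ to $(\vartheta|_Z)^*\mathcal F$ preserves the forms and is therefore injective. The symplectic complement $\mathcal E'$ has total Chern class $c(\mathcal E)^{-1}=\prod_i(1-2x_i)$. Hence $c_p(\mathcal E')\ne0$ and $\rank_\R\mathcal E'\ge2p$. We conclude that $d+s\ge2d-2$.
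\end{proof}

\subsection{Mass-spring-damper systems}

The two chains in \cite[Section 5]{GM} have a damper for each mass and a force input at the first mass. Thus $m=1$ and $k=N/2-1>d$ for the reduced orders used there. Moreover $B^\top GB=0$. Hence $\nu=1$, and \cite[Theorem 4.3]{GM} does not apply. Up to a factor, $P_0^\top\bm x$ is the displacement of the driven mass.

By \eqref{eq:pair}, the reduced matrix is singular at every critical point of the scalar function $P_0^\top\psi$. A quadratic function with invertible Hessian has such a point. Consequently, almost no quadratic map \eqref{eq:ansatz} is admissible for these systems. This is compatible with the computations in \cite{GM}, since the critical point can lie away from the simulated trajectories.

The proof of Theorem~\ref{thm:upper}(ii) uses only $N_1\ge2d$, which holds in both examples. For a quadratic map with such a Hessian and a generic linear part, it gives $s(\varphi)=1$. The repair is explicit: the map $\varphi(v,z)+P_0w$ is admissible and is again quadratic.

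\section{Conclusions}\label{sec:concl}

We have bounded the order at which GMG reduction can be made non-degenerate on a whole nonlinear trial manifold, for constant system matrices and $N\ge8r$. For $\nu=0$, let $s_{\max}$ be the largest value of $s(\varphi)$ among the generic maps of Lemma~\ref{lem:generic}. With $\delta=r+1-\rank[R,B]$, the results read as follows.
\begin{center}
\begin{tabular}{|l|l|}
\hline
Dissipation channels & Additional coordinates\\
\hline
$k>d$ & $s_{\max}=0$\\
$3\le k\le d$ & $\lceil\delta/2\rceil\le s_{\max}\le\delta$\\
$3\le k\le d$ and $2^\delta\mid d+1$ & $s_{\max}=\delta$\\
$k\le2$ and $d\ge3$ & $d-2\le s_{\max}\le d$\\
\hline
\end{tabular}
\end{center}
For $\sigma+2\le k\le d$, the minimal number for each generic map is the width of a minimal border.

Several questions remain. We have not determined $s_{\max}$ for all $d$ and $k$. The construction is an existence proof, and it gives no bound on the condition number of the reduced matrix or on the constant in Proposition~\ref{prop:error}. State-dependent system matrices are not covered. Finally, the lower bounds concern admissible maps for the reduction \eqref{eq:rom}. They make no claim about methods whose test spaces depend on the Hamiltonian, such as \cite{CBG,Schulze}.

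\appendix
\section{Proof of Proposition~\ref{prop:homotopy}}\label{app}

For a fixed direction $a$, the equations $\omega a=0$ and $ba=0$ are $n-1+k$ independent linear conditions on $(\omega,b)$. The pairs that are not regular therefore form a closed semialgebraic set of codimension at least $k$. By general position, $X_n$ is $(k-2)$-connected, and so is $A_n\cong X_{n-1}$. Since $k\ge3$, both are simply connected. We first prove the statement in integral homology.

\begin{lemma}\label{lem:homology}
For $k\ge3$ and $n\ge1$, the map $q_*\colon H_i(X_n,A_n)\to H_i(S_n,*)$ is bijective for $i\le n+2k-5$.
\end{lemma}

\begin{proof}
For $n=1$, the map $q$ is a homeomorphism. Let $n\ge2$ and assume the lemma for $n-1$. We split $X_n$ into the open set $O=\{f\ne0\}$ and the closed set $\Sigma=\{f=0\}$.

\emph{The set $O$.} For $f\ne0$, restriction by $a\mapsto(a,-x^\top a/|f|^2)$ gives the $(n-1)$-pair
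\[
p(g,b)=\Big(g'-\frac{x\,(2f^\top b'-x^\top)}{|f|^2},\ \ b'-\frac{fx^\top}{|f|^2}\Big).
\]
Its first entry is the Schur complement of $|f|^2$ in $g$, so it is regular if and only if $(g,b)$ is. For fixed $(x,f)$, the map $p$ translates $b'$ and shifts $\omega'$ by a function of $b'$. Hence $(p,q)$ is a homeomorphism from $O$ to $X_{n-1}\times\R^{n-1}\times(\R^k\setminus\{0\})$. It takes $A_n$ to $X_{n-1}\times\{*\}$. Therefore
\begin{equation}\label{eq:HO}
H_i(O,A_n)\cong H_{i+1-k}(X_{n-1}).
\end{equation}
This isomorphism is the cap product with the generator of $H^{k-1}(S^{k-1},f_0)$, followed by $p_*$.

\emph{An exact sequence.} Choose a continuous $\rho\colon\Sigma\to(0,1]$ such that a pair in $\Sigma$ stays regular when $f=0$ is replaced by any $f$ with $|f|\le\rho$. This gives a neighborhood of $\Sigma$ that is the product of $\Sigma$ and a $k$-disk. By excision, $H_i(X_n,O)\cong H_{i-k}(\Sigma)$.

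Define $p_0\colon\Sigma\to X_{n-1}$ by setting $f=-\rho f_0$ and applying $p$. The boundary map of the triple $(X_n,O,A_n)$ sends a class $\zeta$ of $\Sigma$ to $\pm\zeta\times[S^{k-1}]$. By naturality of the cap product, \eqref{eq:HO} sends this to $\pm p_{0*}\zeta$. The sequence of the triple thus reads
\begin{equation}\label{eq:les}
H_{i+1-k}(\Sigma)\xrightarrow{\pm p_{0*}}H_{i+1-k}(X_{n-1})\to H_i(X_n,A_n)\to H_{i-k}(\Sigma)\xrightarrow{\pm p_{0*}}H_{i-k}(X_{n-1}).
\end{equation}

\emph{The set $\Sigma$.} For $f=0$ we have $g=\left[\begin{smallmatrix}g'&x\\-x^\top&0\end{smallmatrix}\right]$. This matrix is invertible if and only if $x\ne0$ and the restriction of $(g',b')$ to $x^\perp$ is regular. The map $x\colon\Sigma\to\R^{n-1}\setminus\{0\}$ is equivariant under changes of basis in $\R^{n-1}$, which act transitively on the base. It is therefore a fiber bundle.

Its fiber over the last basis vector is the product of $X_{n-2}$ and a vector space. We embed $X_{n-2}$ in this fiber by the map $\iota$ that sends $(g'',b'')$ to $g'=\diag(g'',0)$ and $b'=[b'',0]$. The base is homotopy equivalent to $S^{n-2}$, so $H_j(\Sigma,X_{n-2})\cong H_{j-n+2}(X_{n-2})$. Since $X_{n-2}$ is $(k-2)$-connected,
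\begin{equation}\label{eq:wang}
x_*\colon H_j(\Sigma,X_{n-2})\to\tilde H_j(\R^{n-1}\setminus\{0\})\quad\text{is bijective for }j\le n+k-4 .
\end{equation}

\emph{The map $p_0\circ\iota$.} Setting $f=-\tau f_0$ in $\iota(g'',b'')$ and applying $p$ gives
\[
\left(\begin{bmatrix}g''&0\\2\tau^{-1}f_0^\top b''&\tau^{-2}\end{bmatrix},\ [\,b'',\ \tau^{-1}f_0\,]\right).
\]
This pair is regular for every $\tau>0$, and for $\tau=1$ it is the stabilization of $(g'',b'')$. Hence $p_0\circ\iota$ is homotopic to the map $X_{n-2}\cong A_{n-1}\subseteq X_{n-1}$. We have $S_{n-1}\simeq S^{n+k-3}$, so the induction hypothesis gives $H_j(X_{n-1},A_{n-1})=0$ for $j\le n+k-4$. Therefore $(p_0\circ\iota)_*$ is bijective on $H_j$ for $j\le n+k-5$ and surjective for $j=n+k-4$.

It follows that $p_{0*}$ is surjective for $j\le n+k-4$. For $j\le n+k-5$, the map $\iota_*$ is injective and $H_j(\Sigma)=\iota_*H_j(X_{n-2})\oplus\ker p_{0*}$. In this range $\ker p_{0*}\cong H_j(\Sigma,X_{n-2})$. By \eqref{eq:wang}, $x_*$ maps $\ker p_{0*}$ isomorphically onto $\tilde H_j(\R^{n-1}\setminus\{0\})$.

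\emph{Conclusion.} Let $i\le n+2k-5$. By \eqref{eq:les} and the previous paragraph,
\[
H_i(X_n,A_n)\cong\ker\big(p_{0*}\colon H_{i-k}(\Sigma)\to H_{i-k}(X_{n-1})\big)\cong\tilde H_{i-k}(\R^{n-1}\setminus\{0\}).
\]
Splitting $S_n$ into $\{f\ne0\}$ and $\{f=0\}$ gives the sequence \eqref{eq:les} with a point in place of $X_{n-1}$ and $\R^{n-1}\setminus\{0\}$ in place of $\Sigma$. It identifies $H_i(S_n,*)$ with the same group. The map $q$ preserves $f$ and equals $x$ on $\Sigma$, so it is compatible with both identifications.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:homotopy}]
We have $S_n\simeq S^{n+k-2}$. By Lemma~\ref{lem:homology} and the relative Hurewicz theorem \cite[Theorem 4.32]{Hatcher}, the pair $(X_n,A_n)$ is $(n+k-3)$-connected. It is a CW pair, since $A_n$ is a closed submanifold.

We use homotopy excision \cite[Proposition 4.28]{Hatcher}. If a CW pair $(X,A)$ is $l$-connected and $A$ is $l'$-connected, then $\pi_i(X,A)\to\pi_i(X/A)$ is bijective for $i\le l+l'$ and surjective for $i=l+l'+1$. Here $l+l'=(n+k-3)+(k-2)=n+2k-5$.

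The map $X_n/A_n\to S_n$ induced by $q$ is a map of simply connected spaces. By Lemma~\ref{lem:homology}, it is bijective on $H_i$ for $i\le n+2k-5$. It is surjective on $H_{n+2k-4}$, because that group vanishes for $S_n$. The relative Hurewicz theorem, applied to the mapping cylinder, gives the same statements for homotopy groups. Composing the two maps proves the proposition.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Bott} R.~Bott. The stable homotopy of the classical groups. \emph{Ann. of Math.}, 70:313--337, 1959.

\bibitem{BK} B.~Brantner and M.~Kraus. Symplectic autoencoders for model reduction of Hamiltonian systems. arXiv:2312.10004, 2023.

\bibitem{BGH} P.~Buchfink, S.~Glas, and B.~Haasdonk. Symplectic model reduction of Hamiltonian systems on nonlinear manifolds and approximation with weakly symplectic autoencoder. \emph{SIAM J. Sci. Comput.}, 45:A289--A311, 2023.

\bibitem{BGHU} P.~Buchfink, S.~Glas, B.~Haasdonk, and B.~Unger. Model reduction on manifolds: A differential geometric framework. \emph{Physica D}, 468:134299, 2024.

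\bibitem{CBG} S.~Chaturantabut, C.~Beattie, and S.~Gugercin. Structure-preserving model reduction for nonlinear port-Hamiltonian systems. \emph{SIAM J. Sci. Comput.}, 38:B837--B865, 2016.

\bibitem{EM} Y.~Eliashberg and N.~Mishachev. \emph{Introduction to the $h$-Principle}. American Mathematical Society, 2002.

\bibitem{Feng} L.~Feng, Y.~Tang, Y.~Xie, R.~Zhang, and A.~Zhu. Learning symplectic model reduction based on an approximation theorem of symplectic embeddings. arXiv:2606.04623, 2026.

\bibitem{GHMM} S.~Glas, A.~Heinlein, H.~Monsuur, and H.~Mu. Model reduction of port-Hamiltonian systems via neural networks. arXiv:2608.30788, 2026.

\bibitem{GM} S.~Glas and H.~Mu. Structure-preserving generalized manifold Galerkin reduction for port-Hamiltonian systems. arXiv:2603.08656, 2026.

\bibitem{Gotay} M.~J. Gotay. On coisotropic imbeddings of presymplectic manifolds. \emph{Proc. Amer. Math. Soc.}, 84:111--114, 1982.

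\bibitem{Govaerts} W.~Govaerts. \emph{Numerical Methods for Bifurcations of Dynamical Equilibria}. SIAM, 2000.

\bibitem{GU} C.~Greif and K.~Urban. Decay of the Kolmogorov $N$-width for wave problems. \emph{Appl. Math. Lett.}, 96:216--222, 2019.

\bibitem{GT} A.~Gruber and I.~Tezaur. Variationally consistent Hamiltonian model reduction. \emph{SIAM J. Appl. Dyn. Syst.}, 24:376--414, 2025.

\bibitem{GPBS} S.~Gugercin, R.~V. Polyuga, C.~Beattie, and A.~J. van der Schaft. Structure-preserving tangential interpolation for model reduction of port-Hamiltonian systems. \emph{Automatica}, 48:1963--1974, 2012.

\bibitem{Hatcher} A.~Hatcher. \emph{Algebraic Topology}. Cambridge University Press, 2002.

\bibitem{Lubich} C.~Lubich. On variational approximations in quantum molecular dynamics. \emph{Math. Comp.}, 74:765--779, 2005.

\bibitem{Michael} E.~Michael. Continuous selections II. \emph{Ann. of Math.}, 64:562--580, 1956.

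\bibitem{MS} J.~W. Milnor and J.~D. Stasheff. \emph{Characteristic Classes}. Princeton University Press, 1974.

\bibitem{PM} L.~Peng and K.~Mohseni. Symplectic model reduction of Hamiltonian systems. \emph{SIAM J. Sci. Comput.}, 38:A1--A27, 2016.

\bibitem{Schulze} P.~Schulze. Structure-preserving model reduction for port-Hamiltonian systems based on separable nonlinear approximation ansatzes. \emph{Front. Appl. Math. Stat.}, 9:1160250, 2023.

\bibitem{Shapiro} D.~B. Shapiro. \emph{Compositions of Quadratic Forms}. De Gruyter, 2000.

\bibitem{Sharma} H.~Sharma, H.~Mu, P.~Buchfink, R.~Geelen, S.~Glas, and B.~Kramer. Symplectic model reduction of Hamiltonian systems using data-driven quadratic manifolds. \emph{Comput. Methods Appl. Mech. Engrg.}, 417:116402, 2023.

\bibitem{vdSJ} A.~J. van der Schaft and D.~Jeltsema. Port-Hamiltonian systems theory: An introductory overview. \emph{Found. Trends Syst. Control}, 1:173--378, 2014.

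\end{thebibliography}

\end{document}
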